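\documentclass[letterpaper,journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\cM}{\mathcal{M}}

\title{A Short Proof That Temporal Degeneracy Causes Local Failures of
Isotropic QLDPC Decoders Under Isolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum low-density parity-check (QLDPC) codes with noisy syndrome
measurements are commonly decoded over several rounds at once. Chytas,
Raveendran and Vasi\'c showed that this creates many harmful error patterns
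whenever the parity-check matrix is $(d_v,d_c)$-regular with $d_v>2$ and
girth larger than four. The patterns have weight $(d_v+2)/2$ for even $d_v$
and $d_v+1$ for odd $d_v$. Under the isolation assumption, every
deterministic isotropic flooding decoder fails locally on all of them. We
give a short, self-contained proof of this theorem, with the same hypotheses
and the same explicit counts. For odd $d_v$, each relevant codeword consists
of two copies of one complete bipartite graph joined by a matching. One
formula then gives all the error patterns, another gives their symmetries,
and the count is a sum of squares. A single inequality shows that these
codewords have minimum even weight. Its equality case also recovers the
accompanying upper bounds.
\end{abstract}

\begin{IEEEkeywords}
QLDPC codes, iterative decoding, temporal degeneracy, phenomenological noise
model, graph automorphisms.
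\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{quantum} memory needs both a code with low overhead and a
decoder fast enough to run alongside the hardware. Quantum low-density
parity-check (QLDPC) codes, such as the bivariate bicycle (BB)
codes~\cite{bravyi}, offer low overhead, and their sparsity invites decoding
by message passing. Since syndrome measurements are themselves noisy, they
are usually repeated, and the decoder works on a graph that extends in
time~\cite{dennis}.

Message passing is hindered by \emph{degeneracy}, the existence of several
equally valid corrections. Poulin and Chung~\cite{poulin} observed that
belief propagation cannot choose between corrections exchanged by a
symmetry. Raveendran and Vasi\'c~\cite{qts} developed this observation into
the notion of a symmetric stabilizer. Chytas \emph{et al.}~\cite{edge}
expressed it through graph automorphisms and determined the symmetric error
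patterns on complete bipartite stabilizers. For three small graphs they also
enumerated, by computer, such patterns on sums of overlapping stabilizers.
Fregona \emph{et al.}~\cite{fregona} studied failures due to symmetries of
the entire Tanner graph.

Repeated measurements add degeneracy in the time direction. Its elementary
generators appear in~\cite{lin,tsubouchi}. Chytas, Raveendran and
Vasi\'c~\cite[Theorem~3]{crv} proved that it is harmful for every regular
code with variable degree $d_v>2$ and girth larger than four. Under the
isolation assumption, they exhibited an explicit number of low-weight error
patterns on which all deterministic isotropic flooding decoders fail
locally. Theirs is the only proof known to us. It reaches the temporal
codewords by lifting the kernel of a base matrix, and bounds their weight by
a case analysis. For odd $d_v$ it then treats two families of codewords by
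different arguments. One family needs a four-way classification of paths,
and the other needs four bijections and a separate analysis of the shared
checks. A further case analysis excludes double counting.

In this paper we prove the same theorem more simply. The main observation is
that the two families are instances of one construction: two copies of a
complete bipartite graph $U$, with one side matched to its copy. We describe
an error pattern by the set $X$ of its nodes in the first copy and the set
$Y$ of nodes that it \emph{misses} in the second. If $X$ and $Y$ have
equally many nodes on each side of $U$, we can swap $X$ with $Y$ and
exchange the copies. This turns the pattern into its complement. The pairs
$(X,Y)$ account for all the patterns counted in~\cite{crv} for odd $d_v$, so
both families share one construction, one counting formula and one proof of
distinctness. We also replace the base-matrix analysis and the weight bound
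by one short lemma.

Several ingredients are not new. The symmetry principle
(Lemma~\ref{lem:sym}) is that of~\cite{poulin,qts,edge,crv}, and the
easy case of even $d_v$ is argued as in~\cite{edge,crv}. Our weight bound
uses the same two sources of weight as~\cite[Lemma~6]{crv}, but counts over
all generators instead of one time slice. Locating a codeword from a data
node of the error pattern is also an idea of~\cite{crv}. Everything that we
use is proved here.

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:temp} describes the
temporal codewords of low weight. Section~\ref{sec:dec} proves the failure
theorem, and Section~\ref{sec:num} evaluates it for a BB code. The
appendices contain the remaining proofs.

\section{Preliminaries}
\label{sec:pre}

\subsection{Parity-check matrices}
We decode one type of Pauli error in a CSS code, using a binary $m\times n$
matrix $\bH$. Write $[n]=\{1,\dots,n\}$, and let $\cM(v)\subseteq[m]$ be the
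set of checks on variable $v\in[n]$. Throughout, $\bH$ has column weight
$d_v>2$, row weight $d_c$, and girth larger than four. The last condition
says that $|\cM(u)\cap\cM(v)|\le1$ for $u\ne v$. We identify binary vectors
with their supports, so that $\oplus$ is symmetric difference and $|\cdot|$
is Hamming weight.

\subsection{Phenomenological noise model}
For $r\ge2$ rounds, the last of which is ideal, the space-time parity-check
matrix $\bH'$ has check nodes $[m]\times[r]$ and two kinds of variable
nodes:
\begin{itemize}
\item \emph{data nodes} $x_{v,t}$, for $v\in[n]$ and $t\in[r]$, adjacent to
the checks $\cM(v)\times\{t\}$;
\item \emph{measurement nodes} $z_{c,t}$, for $c\in[m]$ and $t\in[r-1]$,
adjacent to the checks $\{c\}\times\{t,t+1\}$.
\end{itemize}

\begin{defn}
A temporal codeword is a set $\bD$ of variable nodes with
$\bH'\bD=\mathbf 0$ that contains, for each $v$, an even number of the nodes
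$x_{v,1},\dots,x_{v,r}$.
\end{defn}

Suppose that every check adjacent to a set $\bD$ has exactly two neighbors
in $\bD$. We then view each such check as an edge joining these two
neighbors, and call the resulting graph $\Gamma(\bD)$. The syndrome of a
subset $\be\subseteq\bD$ is its \emph{cut}, the set of edges between $\be$
and $\bD\setminus\be$.

\section{Structure of Temporal Degeneracy}
\label{sec:temp}

\subsection{Generators and their sums}
For $v\in[n]$ and $t\in[r-1]$, define the \emph{generator}
\[
\bg_{v,t}=\{x_{v,t},x_{v,t+1}\}\cup\{z_{c,t}:c\in\cM(v)\}.
\]
Its adjacent checks form the rectangle $\cM(v)\times\{t,t+1\}$, in which the
check $(c,s)$ joins $x_{v,s}$ to $z_{c,t}$. Hence $\bg_{v,t}$ is a temporal
codeword, and $\Gamma(\bg_{v,t})$ is the complete bipartite graph
$K_{2,d_v}$ between its data and measurement nodes. Distinct generators
$\bg_{v,t}$ and $\bg_{u,s}$ intersect only if
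\begin{equation}
(u=v\text{ and }|s-t|=1)\quad\text{or}\quad s=t.
\label{eq:meet}
\end{equation}
They then share exactly one node. It is a data node in the first case and a
measurement node in the second, where its uniqueness follows from the girth
condition.

We call the sum of two distinct intersecting generators a \emph{double}. It
has weight $2d_v+2$. Lemma~\ref{lem:weight} shows that generators are the
only lighter nonzero temporal codewords.

\begin{lemma}
\label{lem:weight}
Every temporal codeword is a sum of generators. A sum of $k\ge2$ distinct
generators has weight at least $2d_v+2$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:weight}.
\end{IEEEproof}

In particular, the generators are linearly independent. Among nonzero
temporal codewords, generators have minimum even weight when $d_v$ is even,
and doubles have minimum even weight when $d_v$ is odd.

Each data node with $1<t<r$ lies in two generators, the other data nodes lie
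in one, and each measurement node lies in $d_c$. Since $md_c=nd_v$, the
numbers of doubles whose generators share a data node or a measurement node
are, respectively,
\begin{equation}
\begin{aligned}
T_1&=n(r-2),\\
T_2&=m(r-1)\tbinom{d_c}{2}=\tfrac12nd_v(d_c-1)(r-1).
\end{aligned}
\label{eq:T}
\end{equation}
The next lemma gives all doubles a common description, which lets us treat
them together.

\begin{lemma}
\label{lem:double}
Let $\bD=\bg_1\oplus\bg_2$ be a double with $\bg_1\cap\bg_2=\{p\}$. Let $U$
be the complete bipartite graph $\Gamma(\bg_1)-p$, and let $P$ be its side
formed by the neighbors of $p$. Then $\Gamma(\bD)$ consists of two copies
$U\times\{i\}=\bg_i\setminus\{p\}$ of $U$, $i=1,2$, together with the edges
joining $(y,1)$ to $(y,2)$ for $y\in P$. The two copies of each node are of
the same kind.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:double}.
\end{IEEEproof}

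\subsection{Half-weight error patterns}
The error patterns of interest are those singled out
in~\cite[Definition~2]{crv}.

\begin{defn}
Let $\bD$ be the sum of the distinct generators $\bg_1,\dots,\bg_k$. A set
$\be\subseteq\bD$ is a locally minimum half-weight pattern on $\bD$ if
$|\be|=|\bD|/2$ and $|\be\oplus\bg|\ge|\be|$ for all $\bg$ in the span of
$\bg_1,\dots,\bg_k$.
\end{defn}

For odd $d_v$ we write $h=(d_v+1)/2$, so that $h\ge2$. The equality case of
Lemma~\ref{lem:weight} gives the upper bounds of~\cite[Theorem~2]{crv}. We
need them only for Corollary~\ref{cor:theta}, and not for the main theorem.

\begin{theorem}
\label{thm:upper}
Let $d_c\ge2$. Consider the minimum even-weight temporal codewords that
contain a measurement node. According to the parity of $d_v$, the number of
locally minimum half-weight patterns on them, counted once per codeword, is
\begin{align*}
\overline N_{\rm even}&=\binom{d_v+2}{(d_v+2)/2}n(r-1),\\
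\overline N_{\rm odd}&=\binom{2h}{h}^{2}(T_1+T_2).
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\section{Failure of Isotropic Iterative Decoding}
\label{sec:dec}
We use the decoder model of~\cite{crv}. Below, $y$ is a variable node,
$\gamma$ is a check node, and braces denote multisets of incoming messages.

\begin{defn}[Isotropic flooding decoder]
\label{def:iso}
Given a syndrome $\bsig$ and a prior $\lambda$ common to all variable nodes,
the decoder starts from $\nu^{(1)}_{y\to\gamma}=\lambda$ and computes, for
$\ell\ge1$,
\begin{align*}
\mu^{(\ell)}_{\gamma\to y}
 &=\Phi_{\rm c}\bigl(\sigma_\gamma,
   \{\nu^{(\ell)}_{y'\to\gamma}\}_{y'\ne y}\bigr),\\
\widehat e^{(\ell)}_y
 &=\Psi\bigl(\lambda,\{\mu^{(\ell)}_{\gamma\to y}\}_{\gamma}\bigr)
   \in\{0,1\},\\
\nu^{(\ell+1)}_{y\to\gamma}
 &=\Phi_{\rm v}\bigl(\lambda,
   \{\mu^{(\ell)}_{\gamma'\to y}\}_{\gamma'\ne\gamma}\bigr).
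\end{align*}
The functions $\Phi_{\rm c}$, $\Phi_{\rm v}$ and $\Psi$ are deterministic
and do not depend on the node.
\end{defn}

The \emph{isolation assumption} comes from classical trapping-set
analysis~\cite{planjery}. In the form used in~\cite{crv}, isolation of $\bD$
means that messages from variable nodes outside $\bD$ are omitted from the
check updates. Thus the decoder runs on $\bD$ and its adjacent checks. The
following known principle reduces failure to finding one automorphism.

\begin{lemma}
\label{lem:sym}
Suppose that $\Gamma(\bD)$ is connected and has an automorphism $\psi$ that
maps $\be\subseteq\bD$ onto $\bff=\bD\setminus\be$. Then $\be$ and $\bff$
are the only subsets of $\bD$ with syndrome $\bsig=\bH'\be$. On input
$\bsig$, with $\bD$ isolated, an isotropic flooding decoder has
$\widehat{\be}^{(\ell)}\cap\bD\notin\{\be,\bff\}$ for every $\ell$.
\end{lemma}
\begin{IEEEproof}
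In a connected graph, a cut determines its vertex set up to complementation.
This is the first claim. As $\psi$ exchanges $\be$ and $\bff$, it preserves
the cut $\bsig$. The initial messages are $\psi$-invariant. Each update
keeps this invariance, because it applies the same function to the same
arguments at a node and at its image. So $\psi$ fixes the set
$\widehat{\be}^{(\ell)}\cap\bD$, whereas it fixes neither $\be$ nor $\bff$.
\end{IEEEproof}

The proof is unchanged if the external messages are kept and are
$\psi$-invariant, a variant also allowed in~\cite{crv}.

With $T_1$ and $T_2$ as in Eq.~\eqref{eq:T}, the lower bounds of~\cite{crv}
read
\begin{align}
\underline N_{\rm even}&=2\tbinom{d_v}{d_v/2}\,n(r-1),
\label{eq:Neven}\\
\underline N_{\rm odd}&=2\tbinom{d_v}{h-1}^{2}\,T_1\notag\\
&\quad+\Bigl[2\tbinom{d_v-1}{h}\tbinom{d_v-1}{h-2}
 +4\tbinom{d_v-1}{h-1}^{2}\Bigr]T_2.
\label{eq:Nodd}
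\end{align}
We can now prove the main theorem,~\cite[Theorem~3]{crv}.

\begin{theorem}
\label{thm:main}
Let $\bH$ be $(d_v,d_c)$-regular with $d_v>2$ and girth larger than four,
and let $r\ge2$. For even $d_v$ there are at least $\underline N_{\rm even}$
distinct patterns $\be$ of weight $(d_v+2)/2$, and for odd $d_v$ at least
$\underline N_{\rm odd}$ distinct patterns $\be$ of weight $d_v+1$, with the
following properties.
\begin{enumerate}
\item $\be$ is a locally minimum half-weight pattern on a minimum
even-weight temporal codeword $\bD$.
\item $\be$ and $\bff=\be\oplus\bD$ are the only subsets of $\bD$ with
syndrome $\bH'\be$.
\item On this syndrome, with $\bD$ isolated, every decoder as in
Definition~\ref{def:iso} has
$\widehat{\be}^{(\ell)}\cap\bD\notin\{\be,\bff\}$ at every iteration $\ell$.
\end{enumerate}
Hence the decoder never produces a syndrome-consistent hard decision
supported on $\bD$.
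\end{theorem}

\begin{IEEEproof}
Call two sets $X,Y$ of variable nodes \emph{similar} if they have equally
many data nodes and equally many measurement nodes. In that case, pair each
node of $X\setminus Y$ with a node of the same kind in $Y\setminus X$.
Transposing all the pairs gives a permutation $\pi$, the \emph{swap}, which
preserves kinds and exchanges $X$ and $Y$.

For even $d_v$, let $\bD$ be any generator, and let $\be$ consist of one of
its data nodes and $d_v/2$ of its measurement nodes. Then $\be$ and $\bff$
are similar, and their swap is an automorphism of $K_{2,d_v}$ that maps
$\be$ onto $\bff$. The pattern is locally minimum because $|\bff|=|\be|$.

For odd $d_v$, let $\bD=\bg_1\oplus\bg_2=U\times\{1,2\}$ be any double,
labeled as in Lemma~\ref{lem:double}. Here $|U|=2h$. For any ordered pair
$(X,Y)$ of similar $h$-subsets of $U$, possibly equal, with swap $\pi$, put
\begin{align}
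\be&=\bigl(X\times\{1\}\bigr)\cup\bigl((U\setminus Y)\times\{2\}\bigr),
\label{eq:e}\\
\psi(y,i)&=(\pi(y),\,3-i).
\label{eq:psi}
\end{align}
Since $\pi$ preserves both sides of $U$, the map $\psi$ is an automorphism
of $\Gamma(\bD)$. Moreover,
\[
\psi(\be)=\bigl(Y\times\{2\}\bigr)\cup
\bigl((U\setminus X)\times\{1\}\bigr)=\bff.
\]
Adding $\bg_1$ or $\bg_2$ to $\be$ removes $h$ nodes and inserts $h+1$, and
adding $\bD$ preserves the weight. So $\be$ is locally minimum.

For either parity, $\bD$ has minimum even weight by Lemma~\ref{lem:weight},
which gives property~1. As $\Gamma(\bD)$ is connected, Lemma~\ref{lem:sym}
gives properties~2 and~3. Appendix~\ref{app:count} shows that we have
constructed exactly $\underline N_{\rm even}$ or $\underline N_{\rm odd}$
distinct patterns.
\end{IEEEproof}

The two theorems together give~\cite[Corollary~5]{crv}.

\begin{corollary}
\label{cor:theta}
Let $d_c\ge2$, and fix an isotropic flooding decoder. Let $F$ be the number
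of distinct patterns from Theorem~\ref{thm:upper} for which it never
produces a syndrome-consistent hard decision on the isolated codeword. Then
$\underline N\le F\le\overline N$, with subscripts given by the parity of
$d_v$. For fixed degrees, $F=\Theta(nr)$.
\end{corollary}
\begin{IEEEproof}
Generators and doubles contain measurement nodes, so the patterns of
Theorem~\ref{thm:main} are among those of Theorem~\ref{thm:upper}. Both
bounds are $\Theta(nr)$ because $r-1\ge r/2$.
\end{IEEEproof}

\section{Numerical Example}
\label{sec:num}
For $d_v=3$, the graph $U$ is $K_{1,3}$ or $K_{2,2}$. Its six $2$-subsets
fall into similarity classes of sizes $3,3$ or $1,4,1$. Every double
therefore carries
\[
3^2+3^2=1^2+4^2+1^2=18
\]
patterns of the form~\eqref{eq:e}. The $[[288,12,18]]$ BB code has $d_c=6$,
so it has $2160$ doubles for $r=2$ and $9504$ for $r=5$. This gives
$38\,880$ and $171\,072$ patterns, which are the sizes of the families
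tested in~\cite{crv}. In those tests, min-sum decoding on the full graph
failed on about half of the patterns. Theorem~\ref{thm:main} concerns
isolated codewords and makes no prediction for that setting.

\section{Conclusions}
We have reproved the local failure theorem of~\cite{crv}, with its explicit
counts, under the original degree, girth, isotropy and isolation
assumptions. Once a sum of two intersecting generators is viewed as a
doubled complete bipartite graph, Eqs.~\eqref{eq:e} and~\eqref{eq:psi}
supply all the required patterns and automorphisms for odd $d_v$. The kind
of the shared node affects only the sizes of the two sides and which side is
matched.

\appendices
\section{Proofs for Section~\ref{sec:temp}}

\subsection{Proof of Lemma~\ref{lem:weight}}
\label{app:weight}
\begin{IEEEproof}
Take a temporal codeword. For $t=1,\dots,r-1$ in turn, cancel each data node
$x_{v,t}$ that is present by adding $\bg_{v,t}$. By the parity condition, no
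data node remains in round $r$ either. No measurement node remains, since an
earliest one, $z_{c,t}$, would leave the check $(c,t)$ unsatisfied. This
proves the first claim.

Now let $\bD$ be a sum of $k\ge2$ distinct generators $\bg_{v,t}$ that
involve $q$ different variables $v$. For each such $v$, the earliest and the
latest data node occurring in its generators do not cancel. So $\bD$ has at
least $2q$ data nodes, which suffices if $q>d_v$. Suppose that $q\le d_v$. A
summand shares measurement nodes only with the at most $q-1$ other summands
having the same $t$, and it shares at most one with each. Thus at least
$d_v+1-q$ of its measurement nodes belong to no other summand, and
\begin{equation}
|\bD|\ \ge\ 2q+k(d_v+1-q)\ \ge\ 2d_v+2.
\label{eq:weight}
\end{equation}
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:double}}
\label{app:double}
\begin{IEEEproof}
The rectangles of $\bg_1$ and $\bg_2$ intersect in $\cM(v)\times\{t\}$ if
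$p=x_{v,t}$, and in $\{c\}\times\{t,t+1\}$ if $p=z_{c,t}$. So the common
checks are exactly those adjacent to $p$. Each has one further neighbor in
each generator. When $p$ cancels, these checks become a perfect matching
between the neighbors of $p$ in $\Gamma(\bg_1)$ and those in
$\Gamma(\bg_2)$. All other edges keep their ends. Give matched nodes the
same label $y\in P$. Since both graphs $\Gamma(\bg_i)-p$ are complete
bipartite, any bijection between their other sides completes the labeling.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
\begin{IEEEproof}
For even $d_v$, the codewords are the $n(r-1)$ generators by
Lemma~\ref{lem:weight}, and every half of a generator is locally minimum.

For odd $d_v$, doubles exist, so the minimum even weight is $2d_v+2$. In the
notation of Appendix~\ref{app:weight}, a codeword of this weight with a
measurement node has $q\le d_v$. Then Eq.~\eqref{eq:weight} forces $k=2$,
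and the two generators must intersect. So the codewords are the $T_1+T_2$
doubles. A generator has $2h+1$ nodes, so a $2h$-subset of a double is
locally minimum if and only if it has at most $h$, and hence exactly $h$,
nodes in each generator. There are $\binom{2h}{h}^2$ such subsets.
\end{IEEEproof}

\section{Enumeration for Theorem~\ref{thm:main}}
\label{app:count}
\begin{IEEEproof}
For even $d_v$, each of the $n(r-1)$ generators carries
$2\binom{d_v}{d_v/2}$ patterns. No pattern lies in two generators, because
these share at most one node. This gives Eq.~\eqref{eq:Neven}.

For odd $d_v$, there are $T_a$ doubles in which $U$ has $a$ data nodes,
$a\in\{1,2\}$. Different pairs $(X,Y)$ give different patterns on a double.
Grouping the pairs by the number $j$ of data nodes in $X$, we obtain
\[
S_a=\sum_{j=0}^{a}\left[\binom aj\binom{2h-a}{h-j}\right]^2
\]
patterns per double. Since $\binom{2h-1}{h}=\binom{2h-1}{h-1}$ and
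$\binom{2h-2}{h}=\binom{2h-2}{h-2}$, the total $S_1T_1+S_2T_2$ is the
right-hand side of Eq.~\eqref{eq:Nodd}.

Finally, $\be$ determines its double $\bD=\bg_1\oplus\bg_2$. By
Eq.~\eqref{eq:e}, $\be$ has $h\ge2$ nodes in each of $\bg_1,\bg_2$, and it
has $j+(a-j)\ge1$ data nodes. Let $x$ be any of its data nodes, and number
the generators so that $x\in\bg_1=\bg_{v,t}$. Any other generator through
$x$ has the form $\bg_{v,t\pm1}$, and it is not $\bg_2$, since $x$ does not
cancel. By Eq.~\eqref{eq:meet}, $\bg_2$ is then $\bg_{v,t\mp1}$ or
$\bg_{u,t}$ with $u\ne v$, and neither intersects $\bg_{v,t\pm1}$. So that
other generator meets $\bD$ only in $x$. Thus $\bg_1$ is the unique
generator containing $x$ and a second node of $\be$. In turn, $\bg_2$ is the
unique generator containing the $h\ge2$ nodes of $\be\setminus\bg_1$.
\end{IEEEproof}

\end{document}
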